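# Hidden convexity of replicated vector approximate message passing for stability selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed points of replicated vector approximate message passing (rVAMP), which approximates stability selection without refitting. The setting is an $\ell_1$-regularized generalized linear model with a smooth strictly convex loss, no intercept, and an arbitrary fixed feature matrix with no zero row or column. We show that a fixed point of rVAMP is the minimizer of an explicit convex program with second-order cone constraints, and that there is at most one. If the features are in general position and the responses satisfy a nondegeneracy condition, which is automatic for logistic regression, a fixed point exists at every regularization strength. The stability path is then continuously differentiable. In contrast, four identical features can leave rVAMP with no fixed point. The convex program also yields an iteration that converges to the fixed point from any initial condition whenever one exists. The results hold at every finite size. They do not concern the accuracy of the approximation.

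## 1. Introduction

Variable selection in high-dimensional regression is sensitive to small changes in the data and in the regularization parameter. Stability selection (SS) [1] reduces this sensitivity by refitting a sparse estimator on many resampled datasets and recording how often each variable is chosen. Takahashi and Kabashima [2] replaced the refitting by a deterministic iteration, rVAMP. They derived it by applying expectation propagation (EP) [3, 4] to a replicated system and sending the number of replicas and the temperature to zero.

To see what this involves, take the colon cancer data of [2], with $M=62$ samples and $N=2000$ features. Leaving the intercept aside, rVAMP seeks a solution of $6(M+N)=12372$ coupled nonlinear equations. The state evolution of [2] describes a self-averaged variant on large rotation-invariant random matrices. It does not tell us whether the equations for these particular data have a solution, or several. If they had several, the reported probabilities could depend on the initial condition, the damping, or the direction in which the path is traced.

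This leads to our question. *On a given finite dataset, is the output of rVAMP well defined, and what problem does it solve?*

The derivation gives no hint of an answer. EP fixed points are stationary points of a generally nonconvex free energy. The replicated factors are mixtures that need not be log-concave, and the number of replicas is continued to zero.

We show that rVAMP nevertheless solves a convex program. Under the assumptions on the loss and the features stated in section 2, we prove the following.

- There is at most one fixed point, and it is the unique minimizer of the program (theorem 1).
- A fixed point exists if the features are in general position and the responses are nondegenerate (theorem 2). General position cannot simply be dropped (proposition 5).
- The fixed point depends differentiably on the regularization strength (theorem 3).
- An explicit iteration converges to the fixed point from any start whenever it exists (theorem 4).

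Section 2 recalls the equations. Section 3 introduces the convex program and relates its minimizers to fixed points. Section 4 establishes uniqueness, existence and regularity. Section 5 gives two applications, and section 6 concludes.

### 1.1. Related work

Malzahn and Opper [5] introduced replica-based approximate resampling, and Obuchi and Kabashima [6] applied it to SS with independent features. rVAMP combines this idea with VAMP [7]. Without resampling, the fixed points of zero-temperature EP are stationary points of the original estimation problem [8]. With resampling, no underlying optimization problem has been identified, to our knowledge.

The closest work concerns the mean-field equations of Gaussian designs, which have a few scalar unknowns. Montanari et al [9], Celentano et al [10], and Bellec and Koriyama [11] proved existence and uniqueness for such equations through convex problems over functions of a Gaussian variable. We borrow this device, including the idea of comparing the Gaussian correlation of a function with its norm. Our new ingredient is a matrix variable that couples one such constraint per coordinate through the actual feature matrix.

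Bootstrap asymptotics for Gaussian designs are studied in [12]. For rotation-invariant designs, the main theorem of [13] assumes existence and uniqueness for its scalar equations. Equations with coordinate-dependent unknowns are understood in quadratic settings, such as ridge regression with a variance profile [14] and operator-valued subordination [15]. None of these results covers a nonquadratic problem with a fixed feature matrix.

### 1.2. Notations

Features are indexed by $i$ and samples by $\mu$. Together they form the set $J$ of $N+M$ *sites*, indexed by $j$ and $k$. We write $e_j$ for the coordinate vectors of $\mathbb R^J$.

Site $j$ carries a random variable $\omega_j$ and an independent standard Gaussian $\eta$. For a square-integrable function $u$ of $(\eta,\omega_j)$, with $L^2$ norm $\|u\|$, put
$$m(u)=\mathbb E[u],\qquad a(u)=\mathbb E[u\eta],\qquad u^\perp=u-m(u)-a(u)\eta,\qquad b(u)=\|u^\perp\|.$$
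For families $u=(u_j)$ and $p=(p_j)$, we write $m_j,a_j,b_j$ for these numbers at $u_j$, and $m_j^*,a_j^*,b_j^*$ for those at $p_j$. We set $\langle u,p\rangle=\sum_j\mathbb E[u_jp_j]$.

The matrices $Z,W,Y$ have rows indexed by $J$ and columns indexed by $\{0\}\cup J$. Row $j$ of $Z$ is $Z_j$. Its off-diagonal part is $Z_{j\circ}=(Z_{jk})_{k\in J\setminus\{j\}}$.

## 2. Fixed points of rVAMP in generalized linear models

Fix a feature matrix $A\in\mathbb R^{M\times N}$, losses $\ell_\mu(z)=-\log p_{y|z}(y_\mu|z)$, and $\gamma_0>0$. As in [2], the resampled estimator minimizes
$$\sum_\mu c_\mu\ell_\mu((Ax)_\mu)+\sum_i\gamma_i|x_i|,$$
where the $c_\mu$ are independent Poisson variables with mean 1, and the $\gamma_i$ are independent and uniform on $\{\gamma_0,2\gamma_0\}$. The following is assumed throughout.

**Assumption.** The matrix $A$ has no zero row or column. Each $\ell_\mu$ is twice continuously differentiable, is bounded below, has $\ell_\mu''>0$, and satisfies $\mathbb E\,\ell_\mu(m+t\eta)<\infty$ for all real $m,t$.

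This covers logistic, least-squares and Poisson regression. Adding constants, we take $\ell_\mu\ge0$.

Put $\omega_i=\gamma_i$ and $\omega_\mu=c_\mu$, and define
$$f_i(u,\gamma)=\gamma|u|,\qquad f_\mu(u,c)=c\,\ell_\mu(u).$$
Let $B=\binom{I}{A}$, and let $L\subset\mathbb R^J$ be its range. Then
$$L=\{(x,Ax)\},\qquad L^\perp=\{(-A^\top w,w)\}.$$
The estimator minimizes $\sum_jf_j(u_j,\omega_j)$ over $u\in L$. By the assumption on $A$, no $e_j$ lies in $L$ or in $L^\perp$.

rVAMP has six parameters $h_{1j},Q_{1j},\hat v_{1j},h_{2j},Q_{2j},\hat v_{2j}$ per site. Its factorized part uses the denoised variables
$$u_j=\arg\min_u\Big[\tfrac12Q_{1j}u^2-H_ju+f_j(u,\omega_j)\Big],\qquad H_j=h_{1j}+\sqrt{\hat v_{1j}}\,\eta .\tag{1}$$
Their derivatives in $H_j$ are
$$g_i'=\mathbf 1(|H_i|>\gamma_i)/Q_{1i},\qquad g_\mu'=1/(Q_{1\mu}+c_\mu\ell_\mu''(u_\mu)).$$
Its Gaussian part uses $G=B(B^\top\mathrm{Diag}(Q_2)B)^{-1}B^\top$. Set
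$$\chi_j=\frac1{Q_{1j}+Q_{2j}},\qquad \bar u_j=\chi_j(h_{1j}+h_{2j}),\qquad v_j=\chi_j^2(\hat v_{1j}+\hat v_{2j}).\tag{2}$$
The fixed-point equations of algorithm 2 of [2], with or without damping, are
$$\mathbb E[u_j]=\bar u_j,\qquad \mathbb E[g_j']=\chi_j,\qquad \mathrm{Var}(u_j)=v_j,\tag{3}$$
$$(Gh_2)_j=\bar u_j,\qquad G_{jj}=\chi_j,\qquad \sum_kG_{jk}^2\hat v_{2k}=v_j.\tag{4}$$

A *fixed point* is a solution at which every step is defined. That is, $Q_{1j}>0$, $\hat v_{1j}\ge0$ and $Q_{1j}+Q_{2j}\ne0$ for all $j$, and the inverse in $G$ exists. The output of rVAMP is
$$\hat\Pi_i=\mathrm{Prob}(|H_i|>\gamma_i).$$

## 3. Convex formulation of rVAMP

### 3.1. The cone program

The unknowns are a square-integrable function $u_j(\eta,\omega_j)$ for each site and a matrix $Z$. Consider the program
$$\text{minimize }F(u)=\sum_j\mathbb E f_j(u_j,\omega_j)\quad\text{subject to (5), with all columns of }Z\text{ in }L,\tag{P}$$
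where
$$Z_{j0}=m_j,\qquad \|Z_{j\circ}\|\le a_j,\qquad b_j\le Z_{jj}\qquad(j\in J).\tag{5}$$
The objective is convex, and (5) defines a closed convex cone $C$.

Informally, column $0$ is the mean estimator and column $k$ is its response to the randomness at site $k$. A site may adapt to its own randomness by the amount $Z_{kk}$. Since the column must lie in $L$, this disturbs the other sites, which feel the disturbance as Gaussian noise.

### 3.2. Optimality conditions

For any $(u,Z)$ and $(p,W)$,
$$\mathbb E[u_jp_j]-\langle Z_j,W_j\rangle=(m_jm_j^*-Z_{j0}W_{j0})+(a_ja_j^*-\langle Z_{j\circ},W_{j\circ}\rangle)+(\mathbb E[u_j^\perp p_j^\perp]-Z_{jj}W_{jj}).\tag{6}$$
Second-order cones are self-dual. Hence $(p,-W)$ lies in the dual cone of $C$ exactly when
$$W_{j0}=m_j^*,\qquad \|W_{j\circ}\|\le a_j^*,\qquad b_j^*\le -W_{jj}\qquad(j\in J).\tag{7}$$
Call $(p,W)$ *dual feasible* if (7) holds and all columns of $W$ lie in $L^\perp$.

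Let $(u,Z)$ be feasible and $(p,W)$ dual feasible. The first bracket in (6) vanishes, and the other two are nonnegative. Also $\sum_j\langle Z_j,W_j\rangle=0$, column by column. Therefore
$$\langle u,p\rangle\ge0,\tag{8}$$
with equality if and only if, for every $j$,
$$\langle Z_{j\circ},W_{j\circ}\rangle=a_ja_j^*,\qquad \mathbb E[u_j^\perp p_j^\perp]=Z_{jj}W_{jj}=-b_jb_j^*.\tag{9}$$

We call $(u,Z,p,W)$ an *optimal quadruple* if $(u,Z)$ is feasible, $(p,W)$ is dual feasible, $\langle u,p\rangle=0$, and $p_j\in\partial f_j(u_j,\omega_j)$ almost surely for all $j$.

**Lemma 1.** *The program (P) has a minimizer. A pair $(u,Z)$ is a minimizer if and only if it extends to an optimal quadruple.*

*Proof.* We first bound the feasible points with $F(u)\le F(0)$. The origin is one of them. Below, $K$ denotes constants depending only on the data and $\gamma_0$.

Put $r=\sum_i(|m_i|+a_i)$. In a feature row of $Z$, every entry other than the diagonal one is at most $r$ in absolute value. The columns lie in $L$, so
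$$|m_\mu|\le Kr,\qquad b_\mu\le Z_{\mu\mu}=\sum_iA_{\mu i}Z_{i\mu}\le Kr.$$
Since $\ell_\mu$ is nonnegative and strictly convex, $\ell_\mu(z)\ge\delta(\epsilon z)_+-K$ for some $\delta>0$ and some sign $\epsilon$. Restricting to $c_\mu\ge1$ gives
$$F(0)\ge\delta\big[(1-e^{-1})a_\mu/\sqrt{2\pi}-|m_\mu|-b_\mu\big]-K,$$
so $a_\mu\le K(1+r)$.

For a feature $i$, choose $\mu$ with $A_{\mu i}\neq0$. The identity $A_{\mu i}Z_{ii}=Z_{\mu i}-\sum_{i'\ne i}A_{\mu i'}Z_{i'i}$ gives $b_i\le Z_{ii}\le K(1+r)$. Thus $\|(u,Z)\|\le K(1+r)$.

On the other hand, $\mathbb E|u_i|\le F(0)/\gamma_0$, and for any $R>0$,
$$|m_i|+a_i\le(1+R)\,\mathbb E|u_i|+\|\eta\mathbf 1(|\eta|>R)\|\,\|u_i\|.$$
Taking $R$ large gives $r\le K+(1+r)/2$, so the set is bounded. The feasible set is closed and convex, and $F$ is convex and lower semicontinuous by Fatou's lemma. Hence a minimizer exists.

Now let $\Phi(u,Z)=F(u)$ if the columns of $Z$ lie in $L$, and $\Phi=+\infty$ otherwise. The proximal map of $F$ acts pointwise, so $p\in\partial F(u)$ means $p_j\in\partial f_j(u_j,\omega_j)$ almost surely. An optimal quadruple is therefore exactly a solution of
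$$(p,-W)\in\partial\Phi(u,Z),\qquad -(p,-W)\in N_C(u,Z),\tag{10}$$
where $N_C$ is the normal cone.

For proper lower semicontinuous convex functions on a Hilbert space, the subdifferential of a sum is the sum of the subdifferentials whenever the difference of their domains is the whole space [17, chapter 16]. It remains to check this for $\mathrm{dom}\,\Phi-C$.

Let $P$ be the orthogonal projection onto $L$, and note that $P_{jj}>0$. Given $(\xi,Y)$, take $Z=(0,tP)$ and $u_j=m(\xi_j)-Y_{j0}+t'\eta$. Then $\Phi(u,Z)<\infty$. If $t$ and then $t'$ are large enough, $(u-\xi,Z-Y)\in C$. ∎

### 3.3. From a fixed point to a minimizer

Write $\sigma_j=\sqrt{\hat v_{1j}}$ and $s_j=\sqrt{\hat v_{2j}}$.

**Lemma 2.** *At a fixed point, all $Q_{2j},\hat v_{1j},\hat v_{2j}$ are positive. Let $u$ be given by (1), let $\Theta=(h_2,\mathrm{Diag}(s))$, and put*
$$p_j=H_j-Q_{1j}u_j,\qquad Z=G\Theta,\qquad W=(\mathrm{Diag}(Q_2)G-I)\Theta.\tag{11}$$
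*This is an optimal quadruple. Equality holds throughout (5) and (7), all $a_j,b_j,a_j^*,b_j^*$ are positive, and the columns of $Z$ span $L$.*

*Proof.* By (3), $\chi_j>0$. Gaussian integration by parts gives $a_j=\chi_j\sigma_j$. Since $\mathrm{Var}(u_j)=a_j^2+b_j^2$, equations (2)–(4) give
$$b_j^2=\chi_j^2\hat v_{2j},\qquad a_j^2=\sum_{k\ne j}G_{jk}^2\hat v_{2k}.\tag{12}$$

For a feature, $\chi_i>0$ implies that $u_i$ depends on $\gamma_i$. Hence $b_i>0$ and $\hat v_{2i}>0$.

For a sample, $0<G_{\mu\mu}=\sum_iA_{\mu i}G_{i\mu}$, so $G_{\mu i}\neq0$ for some $i$. By (12), $a_\mu>0$ and thus $\sigma_\mu>0$. Then $u_\mu$ takes different values at $c_\mu=1$ and $c_\mu=2$, except for at most one $\eta$. Hence $b_\mu>0$ and $\hat v_{2\mu}>0$.

If $a_i=0$, then (12) gives $Ge_i=G_{ii}e_i\in L$, which is impossible. So all $\sigma_j$ are positive. It follows that $\mathbb E[g_j']<1/Q_{1j}$, that is, $Q_{2j}>0$.

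The range of $G$ is $L$, and $B^\top(\mathrm{Diag}(Q_2)G-I)=0$. So the columns of $Z$ span $L$, and those of $W$ lie in $L^\perp$. Equations (4) and (12) give equality in (5).

By (1), $p_j\in\partial f_j(u_j,\omega_j)$. Moreover $p_j^\perp=-Q_{1j}u_j^\perp$ and $W_{j\circ}=Q_{2j}Z_{j\circ}$. Using (2),
$$m_j^*=Q_{2j}m_j-h_{2j}=W_{j0},\qquad a_j^*=Q_{2j}a_j=\|W_{j\circ}\|,\qquad b_j^*=Q_{1j}\chi_js_j=-W_{jj}.$$
This gives equality in (7). It also gives (9), so $\langle u,p\rangle=0$. ∎

### 3.4. From a minimizer to a fixed point

Multiplying a column $k\ne0$ of $Z$ or $W$ by a number in $[0,1]$ preserves optimality, provided the diagonal inequalities in (5) and (7) remain true. We may therefore *normalize* an optimal quadruple so that $Z_{jj}=b_j$ and $W_{jj}=-b_j^*$. Orthogonality of the $k$th columns then reads
$$\sum_{j\ne k}Z_{jk}W_{jk}=b_kb_k^*.\tag{13}$$
If $a_ja_j^*>0$, then (9) forces $W_{j\circ}=(a_j^*/a_j)Z_{j\circ}$. Otherwise one of these two vectors vanishes. Every term in (13) is thus nonnegative.

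Call site $j$ *frozen* if $b_j^*=0$.

**Lemma 3.** *Consider a normalized optimal quadruple.*

1. *At a frozen site, $p_j$ is constant and $W_{jk}=0$ for all $k\ne0$. At a frozen sample, $p_\mu=0$.*
2. *At any other site, $W_{j\circ}=q_jZ_{j\circ}$ for some $q_j>0$.*
3. *If no site is frozen, normalization did not change the quadruple, and it is the quadruple (11) of a fixed point. At that fixed point,*
$$Q_{1j}=-\frac{W_{jj}}{Z_{jj}},\qquad h_{1j}=Q_{1j}Z_{j0}+W_{j0},\qquad \sigma_j=Q_{1j}\|Z_{j\circ}\|+\|W_{j\circ}\|.\tag{14}$$

*Proof.* (1) Here $p_j$ is an affine function of $\eta$. For a feature it is bounded, and for a sample it vanishes when $c_\mu=0$. So it is constant, and it is zero for a sample. Then $a_j^*=0$, and (7) gives the claim about $W$.

(2) It suffices to show that $a_j$ and $a_j^*$ are both positive or both zero. In the latter case take $q_j=1$. By (9), $u_j^\perp=-\theta p_j^\perp$ with $\theta=b_j/b_j^*\ge0$. Hence
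$$u_j+\theta p_j=\text{const}+\kappa\eta,\qquad \kappa=a_j+\theta a_j^*\ge0.\tag{15}$$

For a sample, the left side is $u_\mu+\theta c_\mu\ell_\mu'(u_\mu)$. If $\kappa>0$, then $u_\mu$ is strictly increasing in $\eta$, and so is $p_\mu$ when $c_\mu\ge1$. Both $a_\mu$ and $a_\mu^*$ are then positive. If $\kappa=0$, neither variable depends on $\eta$, and both numbers vanish.

For a feature, $0\ne W_{ii}=-\sum_\mu A_{\mu i}W_{\mu i}$, so some $W_{\mu i}$ is nonzero. That sample is not frozen, and the case just proved gives $Z_{\mu i}W_{\mu i}>0$. By (13), $b_i>0$, so $\theta>0$. Now $u_i$ and $\theta p_i$ are the soft-thresholded and the clipped parts of the right side of (15). The same alternative follows.

(3) Put $s_k=q_kb_k+b_k^*>0$. By (2),
$$\mathrm{Diag}(q)Z_{\cdot k}-W_{\cdot k}=s_ke_k\qquad(k\in J).\tag{16}$$
Set $Q_2=q$ and multiply by the corresponding $G$. Since $G\,\mathrm{Diag}(q)$ is the identity on $L$ and $G$ annihilates $L^\perp$, we obtain $Z_{\cdot k}=s_kGe_k$.

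It follows that $b_k=s_kG_{kk}>0$. Row $j$ of $G$ has a nonzero off-diagonal entry, because $e_j\notin L$. Hence $a_j>0$ and $a_j^*=q_ja_j>0$. By (9), equality holds in (5) and (7), and this was already true before normalization.

Define the first three parameters by (14), and put $\hat v_{2j}=s_j^2$ and $h_{2j}=q_jm_j-m_j^*$. Then
$$Q_{1j}+Q_{2j}=s_j/b_j=1/G_{jj}.$$
Since $p_j^\perp=-Q_{1j}u_j^\perp$, we have $Q_{1j}u_j+p_j=h_{1j}+\sigma_j\eta$, which is (1).

Next, $\sigma_j=a_j/\chi_j$, so integration by parts gives $\mathbb E[g_j']=\chi_j$. Furthermore, $\bar u_j=m_j$ and $Gh_2=m$. Finally,
$$\mathrm{Var}(u_j)=a_j^2+b_j^2=\chi_j^2(\sigma_j^2+s_j^2)=\sum_kG_{jk}^2s_k^2 .$$
Thus (3) and (4) hold, and (16) identifies the quadruple with (11). ∎

## 4. Analysis of the fixed point

### 4.1. Uniqueness

**Theorem 1.** *For every dataset satisfying the assumption and every $\gamma_0>0$, rVAMP has at most one fixed point. If it has one, then (11) is the only optimal quadruple, and $(u,Z)$ is the unique minimizer of (P).*

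*Proof.* Let $(u,Z,p,W)$ come from a fixed point, and let $(u',Z',p',W')$ be any optimal quadruple. Monotonicity of the subdifferentials and (8) give
$$0\le\langle u-u',p-p'\rangle=-\langle u,p'\rangle-\langle u',p\rangle\le0 .$$
Consequently $\langle u',p\rangle=0$, and $(u_j-u_j')(p_j-p_j')=0$ almost surely at every site.

For a sample, strict convexity gives $u_\mu'=u_\mu$ when $c_\mu\ge1$, and hence $p_\mu'=p_\mu$. For a feature, $p_i'=\gamma_i$ on $\{u_i>0\}$, since otherwise $u_i'\le0$ and the product would be positive. Both values of $\gamma_i$ occur on this event. So no $p_j'$ is constant, and by lemma 3 the primed quadruple also comes from a fixed point.

For a sample and $c_\mu\in\{1,2\}$, we now have
$$(Q_{1\mu}-Q_{1\mu}')u_\mu=H_\mu-H_\mu'.$$
The right side does not depend on $c_\mu$, whereas $u_\mu$ does. Thus $Q_{1\mu}=Q_{1\mu}'$, $H_\mu=H_\mu'$ and $u_\mu=u_\mu'$.

For a feature, the preceding argument and its mirror image show that $\{H_i>\gamma_i\}=\{H_i'>\gamma_i\}$ almost surely. Two increasing affine functions that cross $\gamma_0$ and $2\gamma_0$ at the same points coincide, so $H_i=H_i'$.

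Therefore $u_j'=\theta_ju_j$, where $\theta_j=Q_{1j}/Q_{1j}'$ and $\theta_\mu=1$. Apply (9) to the pairs $(u',Z')$ and $(p,W)$. It shows that $Z_{j\circ}'$ is a positive multiple of $W_{j\circ}$, and hence of $Z_{j\circ}$. Equality in (5) then gives $Z'=\mathrm{Diag}(\theta)Z$.

The columns of $Z$ span $L$, so $\mathrm{Diag}(\theta)L\subset L$. This means $A_{\mu i}\theta_i=A_{\mu i}$ for all $\mu,i$. No column of $A$ is zero, so $\theta_i=1$.

The first three parameters now agree at all sites, and they determine the other three through (2) and (3). The statement about minimizers follows from lemma 1. ∎

### 4.2. Existence

We say that $A$ is in *general position* if no submatrix $A_{RS}$ with linearly dependent columns has a vector of $\{-1,1\}^S$ in its row space. This is of the same type as the usual condition for uniqueness of the LASSO [16].

The row space in question is a proper subspace. The condition therefore holds for Lebesgue-almost every $A$. It also holds for every $A$ after almost every rescaling of its columns.

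A *block* is a connected component of the graph that joins $i$ to $\mu$ when $A_{\mu i}\ne0$.

**Theorem 2.** *Suppose, in addition to the assumption, that $A$ is in general position and that every block contains a sample with $\ell_\mu'(0)\ne0$. Then rVAMP has exactly one fixed point for every $\gamma_0>0$.*

The condition on the losses always holds in logistic regression. For least squares, it asks for one nonzero response per block.

*Proof.* Take a normalized optimal quadruple, and let $T$ be its set of frozen sites. By lemma 3 and theorem 1, it suffices to show that $T$ is empty.

*Step 1: $u_k$ is constant for every $k\in T$.* Suppose not. Then $b_k>0$. Indeed, if $u_k$ were a nonconstant affine function of $\eta$, its subgradient $p_k$ could not be constant.

By (13) and lemma 3,
$$\sum_{j\notin T}q_jZ_{jk}^2=0.$$
Column $k$ of $Z$ is thus a nonzero vector $(t,At)$ supported on $T$. Let $S$ be the support of $t$, and let $R$ be the set of samples that are not frozen. Then $A_{RS}t_S=0$.

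For $i\in S$, the variable $u_i$ is nonconstant, because either $i=k$ or $a_i\ge|Z_{ik}|>0$. The constant $p_i$ has $|p_i|\le\gamma_0$, and $|p_i|=\gamma_i$ wherever $u_i\ne0$. Hence $p_i=\pm\gamma_0$.

Column $0$ of $W$ lies in $L^\perp$ and vanishes at frozen samples. So $p_S=-A_{RS}^\top m_R^*$, which contradicts general position.

*Step 2: $T$ is a union of blocks.* By step 1, the rows of $Z$ and $W$ indexed by $T$ vanish outside column $0$. Put
$$L_1=L\cap\mathbb R^{J\setminus T},\qquad L_2=L^\perp\cap\mathbb R^{J\setminus T}.$$
For $k\notin T$, the $k$th columns of $Z$ and $W$ lie in $L_1$ and $L_2$, respectively. They satisfy (16), with $q_j=1$ on $T$. Hence $\dim L_1+\dim L_2\ge|J\setminus T|$, and $\mathbb R^{J\setminus T}$ is the orthogonal sum of $L_1$ and $L_2$.

The restriction of a vector of $L$ to $J\setminus T$ is orthogonal to $L_2$, so it again belongs to $L$. Apply this to $(e_i,Ae_i)$. It follows that, whenever $A_{\mu i}\ne0$, either both of $i,\mu$ lie in $T$ or neither does.

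*Step 3: no block is frozen.* On a frozen block, $p_\mu=0$ for every sample. Hence $p_i=-\sum_\mu A_{\mu i}m_\mu^*=0$ for every feature, which forces $u_i=0$. The constants $u_\mu$ then equal $\sum_iA_{\mu i}m_i=0$. So $\ell_\mu'(0)=0$ throughout the block, contrary to the hypothesis. ∎

### 4.3. Regularity of the stability path

**Theorem 3.** *At a fixed point, the Jacobian of (3)–(4) with respect to the $6(N+M)$ parameters is nonsingular. The set of $\gamma_0$ admitting a fixed point is open, and $\hat\Pi(\gamma_0)$ is continuously differentiable on it. Under the hypotheses of theorem 2, this set is $(0,\infty)$.*

*Proof.* For $Q_{1j},\sigma_j>0$, the map from $(h_{1j},\sigma_j,Q_{1j},\gamma_0)$ to $u_j\in L^2$ is continuously differentiable. This follows by dominated convergence: the pointwise derivatives are almost surely continuous in the parameters and locally bounded by $K(1+|\eta|+\omega_j)$. Since $\mathbb E[g_j']=a_j/\sigma_j$, equations (3)–(4) are continuously differentiable near the fixed point.

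Let a dot denote differentiation along a null vector of the Jacobian. Define $(u,Z,p,W)$ near the fixed point by (1) and (11). The calculation in lemma 2 uses only arithmetic and square roots of positive quantities, so the equalities in (5) and (7) persist to first order.

We have $p_j^\perp=-Q_{1j}u_j^\perp$ and $W_{j\circ}=Q_{2j}Z_{j\circ}$ identically. Let $\psi_j$ and $\nu_j$ be the unit vectors in the directions of $u_j^\perp$ and $Z_{j\circ}$. Then
$$\mathbb E[\dot u_j\dot p_j]=\dot m_j\dot m_j^*+\dot a_j\dot a_j^*-\dot b_j\dot b_j^*-b_jb_j^*\|\dot\psi_j\|^2,$$
$$\langle\dot Z_j,\dot W_j\rangle=\dot m_j\dot m_j^*+\dot a_j\dot a_j^*-\dot b_j\dot b_j^*+a_ja_j^*\|\dot\nu_j\|^2 .$$
The columns of $\dot Z$ and $\dot W$ lie in $L$ and $L^\perp$, so the second line sums to zero over $j$. Therefore
$$\sum_j\Big(\mathbb E[\dot u_j\dot p_j]+b_jb_j^*\|\dot\psi_j\|^2+a_ja_j^*\|\dot\nu_j\|^2\Big)=0 .$$
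All terms are nonnegative, so they all vanish.

For a sample, $\dot p_\mu=c_\mu\ell_\mu''(u_\mu)\dot u_\mu$. Hence $\dot u_\mu=\dot p_\mu=0$ when $c_\mu\ge1$, and there $\dot H_\mu=\dot Q_{1\mu}u_\mu$. Comparing $c_\mu=1$ with $c_\mu=2$ gives $\dot Q_{1\mu}=0$ and $\dot H_\mu=0$. Put $\theta_\mu=0$.

For a feature, put $\theta_i=\dot b_i/b_i$. Since $\dot\psi_i=0$, the function $\dot u_i-\theta_iu_i$ is affine in $\eta$. It vanishes where $|H_i|<\gamma_0$, so it vanishes identically. Where $H_i>2\gamma_0$ we have $\dot p_i=0$, and thus
$$\dot H_i=(\dot Q_{1i}+\theta_iQ_{1i})u_i.$$
Comparing the two values of $\gamma_i$ gives $\dot H_i=0$ and $\dot Q_{1i}=-\theta_iQ_{1i}$.

Since $\dot\nu_j=0$, we obtain $\dot Z=\mathrm{Diag}(\theta)Z$. So $\mathrm{Diag}(\theta)L\subset L$, which now means $A_{\mu i}\theta_i=0$ for all $\mu,i$. Hence $\theta=0$.

The first three parameters therefore have zero derivative. By (2) and (3), so do the others, and the null vector is zero. The remaining claims follow from the implicit function theorem and theorems 1 and 2. ∎

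Under the hypotheses of theorem 2, the warm-start procedure of [2] thus has a single branch to follow, with no jumps and no hysteresis.

## 5. Applications of the convex formulation

### 5.1. A globally convergent iteration

We apply Douglas–Rachford splitting to (10). The state is a pair $(\xi,Y)$, where each $\xi_j$ is a square-integrable function of $(\eta,\omega_j)$. One iteration is as follows.

1. *Factorized part.* Set $u_j=\arg\min_u[\frac12(u-\xi_j)^2+f_j(u,\omega_j)]$ pointwise.
2. *Linear part.* Set $Z=PY$ and $W=Z-Y$, where $P$ is the orthogonal projection onto $L$.
3. *Cone part.* Let $(\tilde u,\tilde Z)$ be the projection of $(2u-\xi,\,2Z-Y)$ onto $C$.
4. *Update.* Replace $(\xi,Y)$ by $(\xi+\tilde u-u,\;Y+\tilde Z-Z)$.

Step 1 is the denoiser of rVAMP with unit precision. The matrix $P$ is computed once.

Step 3 is explicit and acts on each site separately. For an input $(w,Y')$, it replaces both $m(w_j)$ and $Y'_{j0}$ by their average. It then projects each of the pairs $(a(w_j),Y'_{j\circ})$ and $(Y'_{jj},w_j^\perp)$ onto the cone $\{(t,v):\|v\|\le t\}$. This last projection is
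$$(t,v)\mapsto\begin{cases}(t,v),&\|v\|\le t,\\ 0,&\|v\|\le-t,\\ \frac12(t+\|v\|)\,(1,v/\|v\|),&\text{otherwise.}\end{cases}$$

**Theorem 4.** *From any initial state, the matrices $Z$ and $W$ converge to those of an optimal quadruple. If rVAMP has a fixed point, the parameters computed from them by (14) converge to those of the fixed point, and the resulting selection probabilities converge to $\hat\Pi$.*

*Proof.* Steps 1 and 2 compute the proximal map of $\Phi$, so this is the Douglas–Rachford iteration for $\partial\Phi+N_C$. By lemma 1, this operator has a zero. For a sum of two maximal monotone operators with a zero, the iterates converge weakly to a stationary state of the iteration [18].

At a stationary state $(\xi,Y)$, the pair $(p,-W)=(\xi-u,\,Y-Z)$ satisfies (10). The component $Y$ is finite-dimensional, so it converges in norm, and so do $Z$ and $W$.

If a fixed point exists, theorem 1 identifies the limit with (11). Formula (14) and $\hat\Pi_i$ are continuous there, because $Z_{jj}>0$ and $\sigma_j>0$. ∎

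The theorem assumes that the integrals are evaluated exactly, and it gives no rate. The iteration stores an $(N+M)\times(N+M+1)$ matrix, so it can be more expensive than rVAMP.

### 5.2. Identical features

The same program shows that rVAMP can fail to have any fixed point.

**Proposition 5.** *Let $A$ be the $2\times4$ matrix of ones, let $\ell_\mu(z)=(z-y)^2/2$ for both samples, and let $\gamma_0=1$. For all sufficiently large $y$, rVAMP has no fixed point.*

*Proof.* Put $w=\eta_+\mathbf 1(\gamma=1)$. Then
$$m(w)=\frac1{2\sqrt{2\pi}},\qquad a(w)=\frac14,\qquad b(w)^2=\frac3{16}-\frac1{8\pi}.$$
Choose $\beta$ with $b(w)<\beta<\sqrt3/4$. Let $D$ have entries $D_{ii}=\beta$ and $D_{ii'}=-\beta/3$ for distinct features $i,i'$, and zeros elsewhere. Its columns lie in $L$, and $\|D_{i\circ}\|=\beta/\sqrt3<a(w)$.

Take $u_\mu\equiv y$ and $u_i=\theta w$, where $4\theta m(w)=y$. Let $Z$ be $\theta D$ with the means inserted in column $0$. This point is feasible and has objective $y$. So the minimum of (P) is at most $y$.

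Suppose a fixed point exists, and let $(u,Z)$ be its minimizer. The rows of $Z$ for the two samples $\mu,\mu'$ coincide. Hence both samples have the same mean $\bar m=\sum_im_i$ and the same distance $d=\|u_\mu-y\|$. Moreover,
$$b_\mu^2+b_{\mu'}^2=Z_{\mu\mu}^2+Z_{\mu\mu'}^2\le d^2,$$
so we may assume $b_\mu^2\le d^2/2$.

Put $\zeta=u_\mu-y$ and $\bar\zeta=\zeta-\zeta^\perp$. Then $\|\bar\zeta\|\ge d/\sqrt2$, and $\bar\zeta$ is independent of $c_\mu$. Splitting according to whether $c_\mu=0$ gives
$$\|\bar\zeta\|^2=\mathbb E[\bar\zeta\zeta]\le\|\bar\zeta\|\big(e^{-1/2}d+\|\zeta\mathbf 1(c_\mu\ge1)\|\big).$$
As $2^{-1/2}-e^{-1/2}>1/10$, the expected loss is at least $d^2/200$. The expected penalty is at least $\bar m\ge y-d$. Comparing with the objective value $y$ yields $d\le200$.

Now keep $u_\mu,u_{\mu'}$ and their rows of $Z$. Replace every $u_i$ by $\theta w$, where $4\theta m(w)=\bar m$. Replace every feature row by $\frac14Z_\mu+\theta D_i$. The columns remain in $L$.

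As $y\to\infty$, we have $\theta\to\infty$, while the part of $Z_\mu$ outside column $0$ has norm at most $200$. The strict inequalities defining $\beta$ therefore make the new point feasible for large $y$.

Its loss is unchanged, and its penalty is exactly $\bar m$. The penalty of the fixed point is strictly larger, because $\sigma_i>0$ makes $u_i$ negative with positive probability. This contradicts minimality. ∎

By theorem 2, almost every perturbation of this feature matrix restores a fixed point.

## 6. Summary and conclusion

We identified the optimization problem behind rVAMP for $\ell_1$-regularized models with smooth strictly convex losses and no intercept. It has the same site functions as the resampled estimator, and it replaces the constraint $z=Ax$ by second-order cone constraints coupled through a matrix. The inequality (8) between this cone and its dual gives uniqueness of the fixed point on every dataset satisfying our assumption. For features in general position and nondegenerate responses, the fixed point exists, varies differentiably with $\gamma_0$, and is the limit of a globally convergent iteration. Under these conditions the output of rVAMP is a well-defined statistic of the data, however strongly the features are correlated.

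Three matters remain outside these results. We have not bounded the difference between $\hat\Pi$ and the exact selection probabilities. We have not shown that the original iteration of [2] converges, only that it has at most one fixed point to reach. Finally, an unpenalized intercept enlarges $L$ and would require a new boundedness argument in lemma 1.
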